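# A Matching Divergent Example for Nonlinear TD Learning in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandfonbrener and Bruna showed that the expected dynamics of temporal difference (TD) learning are stable when the condition number of the approximator's tangent kernel is below a reversibility coefficient of the environment. We determine how far this guarantee can be improved, separately for each environment, up to an absolute constant factor. If $A$ is the matrix of the tabular dynamics, the critical condition number is $\Theta(\eta^{-2})$, where $\eta=\min\{1,\sup_{t\ge0}\|e^{-tA}-e^{-tA^T}\|\}$. The constants do not depend on the number of states, the discount, or the sampling distribution, which may be off-policy. The main work is the lower bound: whenever $A$ is not symmetric, we construct a smooth, invertible approximator with condition number $O(\eta^{-2})$ on which TD diverges. The threshold is exact for several families of environments, and for all environments when two value functions are learned together. It follows that the reversibility coefficient can be too small by a factor proportional to the number of states, and that two-step returns can diverge where TD(0) converges globally.

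## 1 Introduction

Whether TD learning converges depends on both the environment and the function approximator. On-policy, linear approximators are safe in every environment (Tsitsiklis & Van Roy, 1997), and reversible environments make TD a gradient flow for every approximator (Ollivier, 2018). Brandfonbrener & Bruna (2020) found a trade-off between the two ingredients. They defined a reversibility coefficient $\rho$ and showed that the value error decreases whenever the tangent kernel has condition number below $\rho$.

That result has no converse. The divergent examples in the same paper, like the spiral of Tsitsiklis and Van Roy, have singular kernels, so they do not say how much ill-conditioning a given environment tolerates. A single bad environment would not answer the question either. One needs a divergent example for *each* environment, with a condition number that matches the convergence guarantee for that environment. Our contributions are as follows:

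1. We construct such an example for every environment, on-policy or off-policy. It matches a small-gain sufficient condition up to an absolute constant. The critical condition number is therefore governed by the asymmetry of the tabular learning dynamics.
2. We find the threshold exactly for a class of environments that includes the spiral chain, and for every environment when at least two value functions share the approximator.
3. We give a one-way chain on $n$ states with $\rho\le 1+o(1)$ and threshold $\Theta(n)$. We show that $k$-step returns can lower the threshold by an arbitrarily large factor, and that the eigenvalue bound for $k$-step returns in Brandfonbrener & Bruna (2020) is false in general. Off-policy, the worst-case threshold is $1+\Theta(n^{-1/2})$ at any fixed discount.

## 2 Setup

### 2.1 The dynamics in function space

Consider a Markov reward process with $n$ states, transition matrix $P$, discount $\gamma\in(0,1)$ and value function $V^*\in\mathbb R^n$. States are sampled from a positive distribution $\nu$, and $D_\nu=\operatorname{diag}(\nu)$. Learning is on-policy when $\nu$ is the stationary distribution $\mu$. For a $C^2$ approximator $V:\mathbb R^d\to\mathbb R^n$, expected TD(0) in continuous time is

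$$\dot\theta=-\nabla V(\theta)^TA\,(V(\theta)-V^*),\qquad A=D_\nu(I-\gamma P).\tag{1}$$

The error $x=V(\theta)-V^*$ then satisfies

$$\dot x=-K(\theta)Ax,\qquad K(\theta)=\nabla V(\theta)\nabla V(\theta)^T,\tag{2}$$

where $K$ is the tangent kernel. With $k$-step returns, $A$ is replaced by $A_k=D_\nu(I-\gamma^kP^k)$.

Call a real matrix *stable* if all its eigenvalues have positive real part. The matrices $A_k$ are stable by Gershgorin's theorem, and this is the only property that our general results use. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $S=(A+A^T)/2$ and $R=(A-A^T)/2$.

### 2.2 Known convergence and divergence results

For on-policy learning, Brandfonbrener & Bruna (2020) define

$$\rho=\inf_{Rx\ne0}\frac{\|Sx\|^2+\|Ax\|^2}{\|Rx\|^2}.$$

Their Theorem 3 shows that $x^TSx$ decreases if $K(\theta)$ always has condition number below $\rho$. Their Proposition 1 gives divergent approximators when $A$ has a non-real eigenvalue, with Jacobian rank at most $n-1$.

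### 2.3 The critical condition number

**Definition 1 (Critical condition number).** An approximator is *$\kappa$-conditioned* if $\lambda_{\max}(K(\theta))\le\kappa\,\lambda_{\min}(K(\theta))$ for all $\theta$ and $\inf_\theta\lambda_{\min}(K(\theta))>0$. The *critical condition number* $\kappa^*(A)$ is the supremum of those $\kappa$ for which (1) gives $V(\theta)\to V^*$ for every $\kappa$-conditioned approximator and every initialization.

**Remark.** The lower bound on $\lambda_{\min}$ excludes saturation. Without it, the one-state example $V(\theta)=\tanh\theta$, $V^*=2$ has condition number 1 and never learns $V^*$.

## 3 TD with well-conditioned approximators

We begin with the sufficient condition that our examples will match.

**Definition 2 (Spin).** The *spin* of a stable matrix $A$ is

$$q(A)=\max_{z\in\mathbb C^n\setminus\{0\}}\frac{|\operatorname{Im}z^*Az|}{\|z\|\,\|Az\|}.$$

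The spin is the relative distance from $A$ to the symmetric matrices. In particular, a semidefinite program computes it.

**Lemma 1.** *For stable $A$ we have $q(A)<1$, and $q=q(A)$ is the least number for which some symmetric $Q$ satisfies*

$$\|Ax-Qx\|\le q\,\|Ax\|\quad\text{for all }x\in\mathbb R^n.\tag{3}$$

*Any such $Q$ is positive definite.*

To convert angles into condition numbers, define the decreasing function

$$g(\sigma)=\frac{1+\sqrt{1-\sigma^2}}{1-\sqrt{1-\sigma^2}}\quad(0<\sigma\le1),\qquad g(0)=\infty.$$

It satisfies $\sigma^{-2}\le g(\sigma)\le4\sigma^{-2}$ and $g(\sin\varphi)=\cot^2(\varphi/2)=(\cot\varphi+\csc\varphi)^2$.

**Proposition 1.** *Let $A$ be stable and $\kappa<g(q(A))$. For every $\kappa$-conditioned approximator and every initialization, $V(\theta)\to V^*$ exponentially fast. Moreover, $g(q(A))\ge2\rho-1$.*

The proofs are in Appendix A. This is the small-gain argument of robust control, with $x^TQx$ as the Lyapunov function, and we do not claim the method as new. The question is whether some other argument, perhaps with a non-quadratic Lyapunov function, could do much better in some environment.

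## 4 A divergent example in every environment

Our main result is that none can.

**Theorem 1.** *Let $A$ be stable and not symmetric, let $V^*$ be arbitrary, and let $\kappa>g(q(A)/171)$. There is a $C^\infty$ diffeomorphism $V:\mathbb R^n\to\mathbb R^n$ with*

$$I\preceq K(\theta)\preceq\kappa I\quad\text{for all }\theta$$

*such that, from a nonempty open set of initializations, the solution of (1) has $\|V(\theta)-V^*\|\to\infty$ exponentially fast. Consequently,*

$$g(q(A))\le\kappa^*(A)\le C\,g(q(A)),\qquad C=4\cdot171^2.$$

The approximator has one parameter per state and represents every value function exactly once. The eigenvalues of $A$ may all be real.

The full proof is in Appendix B. It is organized around the following notion.

**Definition 3 (Alignment).** An *ellipse* is a curve $x(s)=u\cos s+v\sin s$ with $u,v$ linearly independent. A *ray* is a curve $x(s)=e^sv$ with $v\neq0$. The *alignment* of a curve is

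$$\inf_s\frac{-\langle x'(s),Ax(s)\rangle}{\|x'(s)\|\,\|Ax(s)\|}.$$

An ellipse or ray of alignment $\sigma>0$ yields divergence at any condition number above $g(\sigma)$. We open the ellipse into a spiral, or keep the ray, and shear the tabular parametrization in a thin tube around it.

The difficulty is to find a curve with alignment of order $q$. The maximizer in Definition 2 gives an ellipse that is aligned *on average*. The symmetric part of $A$ adds an oscillation that can be far larger than this average, and the direct repair guarantees only order $q^2$. We instead search on a level set of the Lyapunov function $x^TQx$, where the oscillation is itself of order $q$. Splitting the spectrum of $Q$ at one well-chosen scale shows that this restriction keeps a constant fraction of the spin, whatever the dimension and conditioning of $A$.

The threshold can also be read from tabular learning. Entry $(i,j)$ of $e^{-tA}$ is the effect of an initial error at state $j$ on the tabular error at state $i$ at time $t$. What matters is how far this influence is from being reciprocal.

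**Corollary 1.** *Let $\eta(A)=\min\{1,\sup_{t\ge0}\|e^{-tA}-e^{-tA^T}\|\}$. There are absolute constants $c_1,c_2>0$ such that every stable $A$ satisfies*

$$c_1\,\eta(A)^{-2}\le\kappa^*(A)\le c_2\,\eta(A)^{-2}.$$

In two settings the constant $C$ can be replaced by 1. If a plane is $A$-invariant and $B$ is the matrix of $A$ in an orthonormal basis of it, define the *angle* $\varphi\in[0,\pi/2)$ of the plane by $\tan\varphi=|B_{12}-B_{21}|/\operatorname{tr}B$. Invariant lines have angle 0.

**Theorem 2.** *Let $A$ be stable.*

*(a) An invariant plane of angle $\varphi$ gives $\kappa^*(A)\le\cot^2(\varphi/2)$. If $\mathbb R^n$ is an orthogonal sum of invariant planes and lines with largest angle $\varphi$, then $\kappa^*(A)=g(q(A))=\cot^2(\varphi/2)$. This applies to every normal $A$, with $\varphi$ the largest argument of an eigenvalue.*

*(b) Suppose one approximator learns $p\ge2$ value functions, so that it maps into $\mathbb R^{pn}$ and the matrix in (1) is $A^{\oplus p}$. Then $\kappa^*(A^{\oplus p})=g(q(A))$.*

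*The upper bounds are witnessed by divergent approximators as in Theorem 1.*

Both results are proved in Appendix C. For the three-state spiral chain, $A$ is normal and $\tan\varphi=\sqrt3\gamma/(4-\gamma)$. As $\gamma\to1$, we get $\rho\to7$ and $\kappa^*\to7+4\sqrt3$.

## 5 What the threshold depends on

The proofs for this section are in Appendix D.

### 5.1 A one-way chain with a large threshold

Take two hub states $h_0,h_1$ and two classes $C_0,C_1$ of $m$ states each. With probability $1/2$ the chain stays in its current state. Otherwise it advances along

$$h_0\to C_0\to h_1\to C_1\to h_0,$$

entering each class at a uniformly random state. No transition between distinct states can be reversed.

**Proposition 2.** *For on-policy TD(0) on this chain, with $\gamma$ fixed and $m\to\infty$,*

$$\rho\le1+O(m^{-1/2}),\qquad\kappa^*\sim\frac{(2-\gamma)^2}{\gamma^2}\,m.$$

So near-reversibility is not necessary for a large threshold. The hubs are updated $m$ times as often as the other states, and circulation between such different time scales produces little spin.

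### 5.2 Extension to k-step returns

Brandfonbrener & Bruna (2020, Section 4.1 and Appendix C) argue that longer returns make the environment effectively more reversible. They state that the error decreases whenever

$$\sqrt\kappa<\frac{\mu_{\min}}{\mu_{\max}}(1-\gamma^k)\,(\gamma\lambda_2(P))^{-k},\tag{4}$$

where $\lambda_2(P)$ is the second largest eigenvalue modulus.

**Proposition 3.** *The following hold on-policy, with uniform $\mu$.*

*(a) There are four-state chains, depending on $\gamma$, with $\kappa^*(A_1)\sim16(1-\gamma)^{-2}$ and $\kappa^*(A_2)\to(2+\sqrt5)^2<18$ as $\gamma\to1$.*

*(b) For every $k$ and $\gamma$, there are chains with $\lambda_2(P)>0$ arbitrarily small on which $k$-step TD diverges for an $18\gamma^{-2k}$-conditioned approximator.*

By (a), for $\gamma$ near 1 a single approximator converges globally under TD(0) and diverges under two-step TD. By (b), condition (4) is not sufficient. Its derivation bounds norms of powers of $P$ by powers of $\lambda_2(P)$, which can fail for non-normal $P$.

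### 5.3 Extension to off-policy sampling

**Proposition 4.** *For all $P$ and all positive $\nu$, we have $\kappa^*(A)\ge1+2\sqrt{(1-\gamma^2)/n}$. For each fixed $\gamma$, there are reversible chains with uniform $\nu$ for which $\kappa^*(A)=1+O(n^{-1/2})$.*

Thus a condition-number guarantee survives under arbitrary sampling, but in the worst case only for nearly isotropic kernels.

## 6 Related work

### 6.1 Connections to work on nonlinear TD

The closest work is Brandfonbrener & Bruna (2020), who introduced the trade-off studied here. The idea of forcing TD along an outward spiral is due to Tsitsiklis & Van Roy (1997), and divergence along a ray is the mechanism behind off-policy examples such as that of Baird (1995).

Cai et al. (2019) and Agazzi & Lu (2019) prove convergence for networks in wide or lazy regimes. Achiam et al. (2019) give conditions on the tangent kernel for contraction in the sup norm. Fellows et al. (2023) and Gallici et al. (2024) study stabilization by target networks and normalization. These works provide sufficient conditions or particular counterexamples, but no converse that matches in every environment.

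### 6.2 Connections to work on robust stability

The number $\sqrt{1-q^2}=1/\sup_{\omega\in\mathbb R}\|A(i\omega I+A)^{-1}\|$ is the complex stability radius for perturbations $A\mapsto(I+\Delta)A$ (Hinrichsen & Pritchard, 1986). Its link to quadratic Lyapunov functions is classical (Khargonekar et al., 1990), and Lemma 1 is an instance of that link. Theorem 2(b) uses the familiar device of realizing a complex perturbation on two real copies of a system. The function $g$ is the Kantorovich relation between condition number and turning angle (see Gustafson, 1968).

For one real copy, the complex radius can be conservative. Qiu et al. (1995) treat constant real perturbations, and Megretski (1999) asks how conservative the related circle criterion is. Theorem 1 bounds the loss, measured in condition number, for the particular family (2). It does not address that question for general feedback systems.

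## 7 Discussion

We have determined, up to an absolute constant, how much ill-conditioning TD tolerates in each environment. Any substantially stronger guarantee must use more about the approximator than bounds on the eigenvalues of its kernel.

The result has three limitations. First, our constant $C\approx1.2\cdot10^5$ is large and has not been optimized, and we have no exact formula for a single value function in general. Second, the divergent approximators are built for the environment and are not standard network architectures. Third, like the guarantee it matches, the result concerns expected dynamics in continuous time. Finding the best constant, and finding which architectures can realize the aligned curves, are natural next questions.

## Appendix A. Convergence in the well-conditioned setting

We repeatedly use that, for $z=u+iv$ with $u,v$ real,

$$\operatorname{Im}z^*Az=u^TAv-v^TAu=2u^TRv.\tag{5}$$

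### A.1 Proof of Lemma 1

If $q(A)=1$, equality in Cauchy–Schwarz gives a purely imaginary eigenvalue of $A$, contradicting stability.

Suppose a symmetric $Q$ satisfies (3) with constant $q'$. The same bound holds for complex vectors, so

$$|\operatorname{Im}z^*Az|=|\operatorname{Im}z^*(A-Q)z|\le q'\|z\|\|Az\|.$$

Hence $q(A)\le q'$.

Conversely, the least constant in (3) is the operator-norm distance from $I$ to the subspace $\{QA^{-1}:Q=Q^T\}$. By duality, this equals the maximum of $\operatorname{tr}W$ over matrices $W$ of nuclear norm at most 1 with $\operatorname{tr}(WQA^{-1})=0$ for all symmetric $Q$. The constraint says that $A^{-1}W$ is antisymmetric.

Take such a $W\ne0$. The singular value decomposition gives $W=YX^T$, where $X,Y$ have full column rank and $\|X\|_F=\|Y\|_F\le1$. The row and column spaces of the antisymmetric matrix $A^{-1}YX^T$ coincide, so $A^{-1}Y=X\Omega$ for an invertible $\Omega$. Since $X\Omega X^T$ is antisymmetric, so is $\Omega$.

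Multiplying $X$ and $Y$ on the right by the same orthogonal matrix, we may assume that $\Omega$ is block diagonal with $2\times2$ blocks. The columns of $X$ then form pairs $(u_j,v_j)$, and those of $Y$ form pairs $(-c_jAv_j,\,c_jAu_j)$. With $z_j=u_j+iv_j$, equation (5) and Cauchy–Schwarz give

$$\operatorname{tr}W=-\sum_jc_j\operatorname{Im}z_j^*Az_j\le q(A)\sum_j\|z_j\|\,\|c_jAz_j\|\le q(A)\|X\|_F\|Y\|_F\le q(A).$$

Finally, (3) gives $\langle Qx,Ax\rangle\ge(1-q)\|Ax\|^2$. So $x^TQx$ strictly decreases along every nonzero solution of $\dot x=-Ax$. These solutions tend to 0, so $Q$ is positive definite. ∎

### A.2 Proof of Proposition 1

Squaring (3) gives

$$2\langle Qx,Ax\rangle\ge\|Qx\|^2+(1-q^2)\|Ax\|^2\ge2\sqrt{1-q^2}\,\|Qx\|\|Ax\|.$$

With $\lambda=\lambda_{\min}(K)$, we have $\|2K-\lambda(\kappa+1)I\|\le\lambda(\kappa-1)$. Therefore, by (2),

$$\frac{d}{dt}x^TQx=-2\langle Qx,KAx\rangle\le-\lambda\Big[(\kappa+1)\sqrt{1-q^2}-(\kappa-1)\Big]\|Qx\|\|Ax\|.$$

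The bracket is positive exactly when $\kappa<g(q)$. Since $A$ and $Q$ are invertible and $\lambda$ is bounded below, $x^TQx$ decays exponentially. The same inequality bounds the time integral of $\|\dot\theta\|^2\le\kappa\lambda\|Ax\|^2$, so solutions exist for all time.

The comparison with $\rho$ is trivial if $\rho\le1$ or $\rho=\infty$. Otherwise put $c=1-1/\rho$. The definition of $\rho$ gives $2\langle Ax,Sx\rangle\ge c(\|Ax\|^2+\|Sx\|^2)$, and hence $\|Ax-cSx\|^2\le(1-c^2)\|Ax\|^2$. By Lemma 1, $q^2\le1-c^2$, so $g(q)\ge(1+c)/(1-c)=2\rho-1$. ∎

## Appendix B. The divergence construction

Theorem 1 follows from Lemmas 3 and 4 below, together with Proposition 1 and the bounds $\sigma^{-2}\le g(\sigma)\le 4\sigma^{-2}$.

### B.1 From average alignment to pointwise alignment

For a real $n\times2$ matrix $Z=(u\ \,v)$, let $\alpha\ge\beta$ be the eigenvalues of $Z^TSZ$ and define

$$r(Z)=|u^TRv|,\qquad b(Z)=\tfrac12(\alpha-\beta),\qquad M(Z)=\|Z\|\,\|AZ\|.$$

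These are unchanged when $Z$ is multiplied on the right by an orthogonal matrix. We can therefore arrange that $Z^TSZ=\operatorname{diag}(\alpha,\beta)$ and $u^TRv=r$. The curve $x(s)=u\cos s+v\sin s$ then satisfies

$$-\langle x',Ax\rangle=r+b\sin2s,\qquad\|x'\|\|Ax\|\le M.\tag{6}$$

In particular, $r+b=\max_s|\langle x',Ax\rangle|$. If $r>b$, the alignment is at least $(r-b)/M$.

**Lemma 2.** *Suppose $r(Z)>0$, and let $\Delta=r^2/(M(r+b))$. Then some ellipse or ray has alignment at least $\Delta/6$.*

*Proof.* Normalize $Z$ as above and scale it so that $M=1$. If $\beta\le-\Delta/6$, the ray through $v$ works, because $v^TAv=\beta$ and $\|v\|\|Av\|\le1$. So assume $\beta>-\Delta/6$.

For $0<h\le1$ let $Z_h=(hu\ \,v)$ and $f(h)=h^2\alpha-\beta$. Then

$$M(Z_h)\le1,\qquad r(Z_h)=hr,\qquad b(Z_h)=|f(h)|/2.$$

Put $h_0=r/(2(r+b))$, so that $h_0r=\Delta/2$ and $h_0^2b\le\Delta/4$. Note that $f(1)\ge0$.

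If $f(h_0)\le0$, then $f(h)=0$ for some $h\in[h_0,1]$, and the ellipse of $Z_h$ has alignment at least $hr\ge\Delta/2$. Otherwise,

$$0<f(h_0)=2h_0^2b-(1-h_0^2)\beta\le\Delta/2+\Delta/6.$$

The ellipse of $Z_{h_0}$ then has alignment at least $\Delta/2-\Delta/3=\Delta/6$. ∎

### B.2 A curve with alignment proportional to the spin

**Lemma 3.** *If $A$ is stable and $q=q(A)>0$, some ellipse or ray has alignment at least $q/171$.*

*Proof.* Let $z=u_0+iv_0$ attain the maximum in Definition 2.

**Large spin.** Suppose $q>1/7$, and take $Z=(u_0\ \,v_0)$. By (5), $r=q\|z\|\|Az\|/2\ge qM/2$. By (6), $r+b\le M$. Lemma 2 gives alignment at least $q^2/24>q/168$.

**Small spin.** Suppose $q\le1/7$, and take $Q$ from Lemma 1. Multiplying $A$ and $Q$ by the same positive constant changes neither spin nor alignments, so we may assume $\|Qz\|=\|z\|$. Define

$$\xi=\max_{Z^TQZ=I_2}\frac{r(Z)}{\|Z\|\,\|QZ\|}.$$

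Let $L$ be the span of the eigenvectors of $Q$ with eigenvalue at most 1, and let $H=L^\perp$. Then

$$\|Qx\|^2\le x^TQx\le\|x\|^2\ \text{ on }L,\qquad\|x\|^2\le x^TQx\le\|Qx\|^2\ \text{ on }H.\tag{7}$$

Write $[x]=\|x\|$ for $x\in L$ and $[x]=\|Qx\|$ for $x\in H$. We claim that

$$|x^TRy|\le\xi\,[x]\,[y]\qquad\text{for all }x,y\in L\cup H.\tag{8}$$

We may assume that $x,y$ are independent. In each of three cases we choose a $Q$-orthogonal basis $u,v$ of their span with $[u]=[v]=1$. We then put $a_1=u^TQu$, $a_2=v^TQv$ and $Z=(u/\sqrt{a_1}\ \ v/\sqrt{a_2})$. Thus $Z^TQZ=I_2$, and $a_1,a_2\le1$ by (7).

- *Both vectors in $L$.* By simultaneous diagonalization, take $u,v$ orthonormal. Then $\|Z\|=\min(a_1,a_2)^{-1/2}$, and $\|QZ\|\le1$ by (7).
- *Both vectors in $H$.* Likewise, take $Qu,Qv$ orthonormal. Then $\|QZ\|=\min(a_1,a_2)^{-1/2}$, and $\|Z\|\le1$ by (7).
- *One vector in each.* Take $u\in L$ and $v\in H$. The columns of $Z$ are orthogonal, with lengths $a_1^{-1/2}$ and at most 1. The columns of $QZ$ are orthogonal, with lengths at most 1 and $a_2^{-1/2}$.

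In every case $\|Z\|\|QZ\|\le(a_1a_2)^{-1/2}$. Since $r(Z)=|u^TRv|(a_1a_2)^{-1/2}$, we obtain $|u^TRv|\le\xi$. The determinant of the coordinates of $x,y$ in the basis $u,v$ has modulus at most $[x][y]$. As $R$ is antisymmetric, (8) follows.

Now split $u_0$ and $v_0$ along $L\oplus H$ and apply (8) to the four resulting terms:

$$\begin{aligned}\tfrac q2\|z\|\|Az\|=|u_0^TRv_0|&\le\xi\,(\|u_0\|+\|Qu_0\|)(\|v_0\|+\|Qv_0\|)\\&\le\xi\,(\|z\|^2+\|Qz\|^2)=2\xi\,\|z\|\|Qz\|.\end{aligned}$$

By (3), $\|Qz\|\le(1+q)\|Az\|$. Hence $\xi\ge q/(4(1+q))$.

Let $Z$ attain $\xi$. By (3), $\|QZ\|\ge(1-q)\|AZ\|$, so

$$r\ge\frac{q(1-q)}{4(1+q)}\,M\ge\frac{3q}{16}\,M.$$

On the ellipse of $Z$ the form $x^TQx$ is constant, so $\langle x',Qx\rangle=0$. Using (3) once more,

$$r+b=\max_s|\langle x',(A-Q)x\rangle|\le qM.$$

Thus $\Delta\ge9q/256$, and Lemma 2 gives alignment at least $9q/1536>q/171$. ∎

### B.3 From a curve to an approximator

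**Lemma 4.** *Suppose an ellipse or ray has alignment at least $\sigma>0$, and let $\kappa>g(\sigma)$. Then there is an approximator with the properties stated in Theorem 1.*

*Proof.* If the curve is an ellipse, replace it by $e^{\varepsilon s}x(s)$. For small $\varepsilon>0$ this changes the alignment arbitrarily little. After slightly decreasing $\sigma$, we have in both cases an embedded curve with alignment at least $\sigma$, where $g(\sigma)<\kappa$, and with $x(s+2\pi)=\Lambda x(s)$ for some $\Lambda>1$.

**The Jacobian along the curve.** Define the following smooth periodic functions of $s$:

$$\tau=\frac{x'}{\|x'\|},\quad y=-\frac{Ax}{\|Ax\|},\quad c=\langle\tau,y\rangle\ge\sigma,\quad p=y-c\tau,\quad G=-\frac{(\tau+y)p^T}{1+c}.$$

Then

$$G\tau=0,\qquad(I+G)^Ty=c\tau.\tag{9}$$

If $p=0$, then $G=0$. Otherwise $G$ vanishes on the orthogonal complement of $\operatorname{span}(\tau,p)$, and in the orthonormal basis $\tau,\,p/\|p\|$ of that plane,

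$$I+\chi G=\begin{pmatrix}1&-\chi\|p\|\\0&1-\chi(1-c)\end{pmatrix},\qquad\|p\|=\sqrt{1-c^2}.$$

At $\chi=1$ the squared singular values are $1\pm\|p\|$. For $\chi\in[0,1]$ the norm is at most $\sqrt{1+\|p\|}$ by convexity, and the determinant is at least $c$. So the smaller singular value is at least $\sqrt{1-\|p\|}$. Hence all squared singular values of $I+\chi G$ lie in the interval

$$\big[\,1-\sqrt{1-\sigma^2},\ 1+\sqrt{1-\sigma^2}\,\big],\tag{10}$$

whose endpoints have ratio $g(\sigma)$.

**Extension to all parameters.** Let $\ell(s)=\|x(s)\|$. Both $\|x'\|$ and $\|Ax\|$ are comparable to $\ell$. Modulo dilation by $\Lambda$, the curve is a compact embedded loop. So for some $\delta_0>0$ it has a tubular neighborhood with smooth coordinates

$$\theta=x(s)+\ell(s)w,\qquad w\perp\tau(s),\quad\|w\|<\delta_0.$$

Differentiating this relation and $\langle\theta-x(s),x'(s)\rangle=0$ gives, uniformly in $s$,

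$$\nabla s=(1+O(\|w\|))\frac{\tau^T}{\|x'\|},\qquad\ell\,\nabla w=I-\tau\tau^T+O(\|w\|).\tag{11}$$

We will choose a large $N\ge1$ and then a small $\delta<\min(\delta_0,1/N)$. All $O(\cdot)$ constants are independent of both.

Take smooth cutoffs with values in $[0,1]$ as follows. The function $\chi_1(s)$ vanishes for $s\le-1$ and equals 1 for $s\ge0$. The function $\chi_2(a)$ equals 1 near $a=0$, vanishes for $a\ge\delta$, and satisfies $|a\chi_2'(a)|\le\delta$. This is the standard logarithmic cutoff, which exists because $\int_0^\delta da/a=\infty$. With $\chi=\chi_1(s)\chi_2(\|w\|)$, set

$$F(\theta)=\theta+\chi\,\ell\,\Big(Gw-\frac N2\|w\|^2y\Big)$$

in the tube, and $F(\theta)=\theta$ elsewhere. The map $F$ is smooth, and it is the identity near the origin.

By (9), (11) and the bound on $\chi_2'$,

$$\nabla F=I+\chi G+O(N\delta).$$

For $\delta$ small enough, (10) therefore shows that the eigenvalues of $\nabla F\nabla F^T$ lie in one fixed interval $[\lambda_0,\kappa\lambda_0]$ with $\lambda_0>0$. Hadamard's theorem states that a smooth self-map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism, so $F$ is one.

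**Divergence.** Consider TD for the approximator $V^*+F$. In the region where $\chi=1$, using $N\|w\|\le1$,

$$\nabla F=I+G-Nyw^T+O(\|w\|),\qquad-AF=\|Ax\|\,\big(y+O(\|w\|)\big).$$

By (9),

$$\dot\theta=-\nabla F^TAF=\|Ax\|\,\big(c\tau-Nw+O(\|w\|)\big).$$

Substituting into (11) gives

$$\dot w=\frac{\|Ax\|}{\ell}\big(-Nw+O(\|w\|)\big),\qquad\dot s=\frac{\|Ax\|}{\|x'\|}\big(c+O(\|w\|)\big).$$

Choose $N$ larger than the implied constant in the first equation, so that $\|w\|$ is nonincreasing. For small $\delta_1>0$, we have $\chi=1$ on the open set $\{s>0,\ \|w\|<\delta_1\}$, and $\dot s$ lies between two positive constants there. This set is therefore forward invariant, and $s$ grows linearly in time. Since $\|F(\theta)\|$ is comparable to $\ell(s)$, it grows exponentially.

Finally, let $V(\theta)=V^*+F(\theta/\sqrt{\lambda_0})$. This gives $I\preceq K\preceq\kappa I$ and only rescales time in function space. ∎

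## Appendix C. Evaluating the threshold

### C.1 Proof of Corollary 1

By Theorem 1 and Proposition 1, it suffices to prove $q/2\le\eta\le28q$.

For the first inequality we may assume $\eta<1$. Given $z\ne0$, put $t=\|z\|/\|Az\|$ and $w=z+tAz$, so that $\|w\|\le2\|z\|$. The matrix

$$T=(I+tA)^{-1}=\int_0^\infty e^{-s}e^{-stA}\,ds$$

satisfies $\|T-T^T\|\le\eta$ and $Tw=z$. Hence

$$t\,|\operatorname{Im}z^*Az|=|\operatorname{Im}z^*w|=|\operatorname{Im}w^*T^Tw|\le\tfrac\eta2\|w\|^2\le2\eta\|z\|^2,$$

which gives $q\le2\eta$.

For the second inequality we may assume $q\le1/4$. By Lemma 1, $A=(I+E)Q$ with $\|E\|\le q/(1-q)\le4q/3$. For $\zeta\neq0$ with $|\arg\zeta|\le3\pi/4$, the spectral theorem gives

$$\|(\zeta+Q)^{-1}\|\le\sqrt2/|\zeta|,\qquad\|Q(\zeta+Q)^{-1}\|\le\sqrt2.$$

Now $\zeta+A=(I+EQ(\zeta+Q)^{-1})(\zeta+Q)$. A Neumann series shows that this matrix is invertible and that

$$\|(\zeta+A)^{-1}-(\zeta+Q)^{-1}\|\le6q/|\zeta|.$$

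Let $\Gamma$ be the upward-oriented boundary of $\{|\arg\zeta|<3\pi/4,\ |\zeta|>1/t\}$. Then $e^{-tA}=\frac1{2\pi i}\int_\Gamma e^{t\zeta}(\zeta+A)^{-1}d\zeta$, and likewise for $Q$. Also,

$$\frac1{2\pi}\int_\Gamma|e^{t\zeta}|\frac{|d\zeta|}{|\zeta|}\le\frac{3e}4+\frac{\sqrt2}{\pi}e^{-1/\sqrt2}<2.3.$$

So $\|e^{-tA}-e^{-tQ}\|\le14q$. Since $e^{-tQ}$ is symmetric, $\eta\le28q$. ∎

### C.2 Proof of Theorem 2

(a) The block $B$ is stable, so its trace and determinant are positive. Its polar decomposition is therefore $B=(\cos\varphi\,I+\sin\varphi\,J)H$, where $H$ is positive definite and $J$ is a quarter turn. Comparing traces and antisymmetric parts shows that $\varphi$ is the angle of the plane.

The nonzero solutions of $x'=-JHx$ trace ellipses, and along them

$$-\langle x',Bx\rangle=\sin\varphi\,\|Hx\|^2=\sin\varphi\,\|x'\|\|Bx\|.$$

Lemma 4 gives $\kappa^*\le g(\sin\varphi)$.

For an orthogonal splitting, take $Q=\cos\varphi_j\,H_j$ on the $j$-th plane and $Q=A$ on each line. Then (3) holds with constant $\sin\varphi=\max_j\sin\varphi_j$, so $q\le\sin\varphi$. Hence $g(q)\le\kappa^*\le g(\sin\varphi)\le g(q)$. A real normal matrix has such a splitting, with each $2\times2$ block a scaled rotation.

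(b) The matrix $Q^{\oplus p}$ shows that $q(A^{\oplus p})\le q(A)$. So $\kappa^*(A^{\oplus p})\ge g(q(A))$ by Proposition 1.

For the converse, assume $q(A)>0$. Let $z$ attain $q(A)$, conjugating it if necessary so that $\operatorname{Im}z^*Az<0$. The ellipse

$$x(s)=(\operatorname{Re}e^{is}z,\ \operatorname{Im}e^{is}z,\ 0,\dots,0)$$

has $\|x'\|=\|z\|$, $\|A^{\oplus p}x\|=\|Az\|$ and $\langle x',A^{\oplus p}x\rangle=\operatorname{Im}z^*Az$ for all $s$. Its alignment is $q(A)$, and Lemma 4 applies. ∎

## Appendix D. The examples

### D.1 Proof of Proposition 2

Each hub has stationary mass $1/4$, and every other state has mass $1/(4m)$. Put $a=1-\gamma/2$ and $c=\gamma/2$, and define

$$e_\pm=\frac{\mathbf 1_{h_0}\pm\mathbf 1_{h_1}}{\sqrt2},\qquad f_\pm=\frac{\mathbf 1_{C_0}\pm\mathbf 1_{C_1}}{\sqrt{2m}}.$$

The planes spanned by $(e_+,f_+)$ and $(e_-,f_-)$ are orthogonal and invariant. On them,

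$$4A=\begin{pmatrix}a&-c/\sqrt m\\\mp c/\sqrt m&a/m\end{pmatrix}.$$

On their orthogonal complement, $4A=(a/m)I$. Only the minus block has a nonzero angle, and it has $\tan\varphi=2c\sqrt m/(a(m+1))$. Theorem 2(a) gives $\kappa^*=\cot^2(\varphi/2)\sim a^2m/c^2$.

To bound $\rho$, take $x=(c/\sqrt m)e_-+af_-$. Then $\|4Ax\|=(a^2+c^2)/m$ and $\|4Rx\|\ge ac/\sqrt m$. Since $\|Sx\|\le\|Rx\|+\|Ax\|$, we get $\rho\le1+O(m^{-1/2})$. ∎

### D.2 Proof of Proposition 3

(a) On $\mathbb Z/4\mathbb Z$, move by $+2$ with probability $\gamma$ and by $+1$ with probability $\varepsilon=1-\gamma$. This chain is irreducible, aperiodic and circulant, so each $A_k$ is normal. The only non-real eigenvalues of $\gamma P$ are $-\gamma^2\pm i\gamma\varepsilon$. The angles for $A_1$ and $A_2$ therefore satisfy

$$\tan\varphi_1=\frac{\gamma\varepsilon}{1+\gamma^2}\sim\frac\varepsilon2,\qquad\tan\varphi_2=\frac{2\gamma^3\varepsilon}{1-\gamma^4+\gamma^2\varepsilon^2}\to\frac12.$$

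Theorem 2(a) gives both claims.

(b) Let $P$ be the shift register on $\{\pm1\}^{k+1}$. It sends $(b_1,\dots,b_{k+1})$ to $(b_2,\dots,b_{k+1},b')$, where $b'$ is a fresh uniform bit. It has uniform $\mu$ and satisfies $P^{k+1}=\mathbf 1\mu^T$, so $\lambda_2(P)=0$.

Viewing the coordinates as functions on the state space, we have $P^kb_1=b_{k+1}$ and $P^kb_{k+1}=0$. These two functions are orthogonal and have equal norm. They span an $A_k$-invariant plane with $\tan\varphi=\gamma^k/2$. As in Appendix C.2, this plane contains an ellipse of alignment $\sin\varphi$, and

$$g(\sin\varphi)=\gamma^{-2k}\big(2+\sqrt{4+\gamma^{2k}}\big)^2<18\gamma^{-2k}.$$

Now replace $P$ by $(1-\varepsilon)P+\varepsilon I$, which has $\lambda_2=\varepsilon$. By continuity, for all small $\varepsilon$ the same ellipse has alignment $\sigma$ with $g(\sigma)<18\gamma^{-2k}$. Lemma 4 gives the divergent approximator. ∎

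### D.3 Proof of Proposition 4

Assume $q=\sin\varphi>0$, and let $z$ attain it. Choose $\omega\in\mathbb R$ to minimize the norm of $w=Az+i\omega z$. Then $|\omega|\|z\|=q\|Az\|$ and $\|w\|=\sqrt{1-q^2}\,\|Az\|$. At a coordinate $j$ where $|z_j|$ is largest,

$$|w_j|\ge\big(|\nu_j+i\omega|-\gamma\nu_j\big)|z_j|\ge\sqrt{1-\gamma^2}\,|\omega|\,\frac{\|z\|}{\sqrt n}.$$

The last step uses the Cauchy–Schwarz bound $\gamma\nu_j+\sqrt{1-\gamma^2}\,|\omega|\le|\nu_j+i\omega|$. Hence $\cot\varphi\ge\sqrt{(1-\gamma^2)/n}$, and Proposition 1 gives

$$\kappa^*\ge(\cot\varphi+\csc\varphi)^2\ge1+2\sqrt{(1-\gamma^2)/n}.$$

For the upper bound, let $\nu$ be uniform and $P=\mathbf 1\pi^T$, where $\pi$ puts mass $1/2$ on one state and spreads the rest evenly. This chain is reversible. For $n\ge3$, the plane $\operatorname{span}(\mathbf 1,\pi)$ is invariant. In the orthonormal basis obtained by normalizing $\mathbf 1$ and $\pi-\nu$,

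$$nA=\begin{pmatrix}1-\gamma&-\gamma\sqrt n\,\|\pi-\nu\|\\0&1\end{pmatrix}.$$

Since $\|\pi-\nu\|\to1/2$, the angle of this plane has $\cot\varphi=O(n^{-1/2})$. Theorem 2(a) gives $\kappa^*\le1+O(n^{-1/2})$. ∎
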